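# A short proof of a componentwise perturbation bound for multilinear PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Najafi Kalyani and Poloni proved a componentwise perturbation bound for the minimal solution $\mathbf m$ of the multilinear PageRank equation $\mathbf x=(1-\alpha)\mathbf v+\alpha\mathscr P\mathbf x^2$. It applies when $\alpha<1/2$ and $\mathbf m>\mathbf 0$, to small relative perturbations that keep $\mathbf v$ and $\mathscr P$ stochastic, and it is unaffected by the singularity of the Jacobian at $\alpha=1/2$. We derive this bound, with the same constants and the same range of perturbations, from one elementary residual estimate and the intermediate value theorem. Neither the perturbation theory of M-matrices nor Brouwer's theorem is needed. The argument also replaces the dimension-dependent factor in the bound by its value in dimension two, removes a hypothesis on a spectral radius, and extends to $\alpha=1/2$.

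**Key words.** multilinear PageRank, componentwise error, quadratic vector equation, residual bound

**MSC codes.** 15A69, 15B51, 65H10

## 1. Introduction

This note concerns the quadratic vector equation

$$\mathbf x=\mathbf a+\mathscr B\mathbf x^2,\qquad (\mathscr B\mathbf x^2)_i=\sum_{j,k=1}^n b_{ijk}x_jx_k, \tag{1.1}$$

with nonnegative coefficients [13]. The *multilinear PageRank* problem of Gleich, Lim and Yu [5] is the case

$$\mathbf a=(1-\alpha)\mathbf v,\qquad \mathscr B=\alpha\mathscr P, \tag{1.2}$$

where $0<\alpha<1$ and $\mathbf v,\mathscr P$ are stochastic: their entries are nonnegative, $\sum_i v_i=1$, and $\sum_i p_{ijk}=1$ for all $j,k$. We ask how much each entry of the minimal nonnegative solution $\mathbf m$ can change, relative to its size, when (1.1) is replaced by

$$\mathbf x=\tilde{\mathbf a}+\tilde{\mathscr B}\mathbf x^2 \tag{1.3}$$

and each coefficient has relative error at most $\varepsilon<1$.

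Componentwise bounds of this type were obtained by O'Cinneide [12] for Markov chains, by Alfa, Xue and Ye [1] for M-matrices (see [7] for a recent account), and by Xue, Xu and Li [14] for Riccati equations. Guo et al. [6] gave perturbation and error bounds for (1.1) in the setting of Markovian binary trees. Fasino and Tudisco [4] studied the sensitivity of stochastic tensor equations through ergodicity coefficients.

In (1.2), the difficulty is that the negative Jacobian $R_{\mathbf m}$ becomes singular at $\alpha=1/2$.

**Example 1.** For $n=1$ and $\alpha=1/2$ we have $x=\frac12+\frac12x^2$, so $m=1$. Lowering the constant term to $\frac12(1-\varepsilon)$ moves the minimal solution to $1-\sqrt\varepsilon$.

The main theorem of Najafi Kalyani and Poloni [11, Theorem 4.4] says that the singularity does no harm if the perturbed data are again stochastic, with the same $\alpha$. For $\alpha<1/2$ and $\mathbf m>\mathbf 0$, they choose a splitting $R_{\mathbf m}^{-T}=\mathbf 1\mathbf z^T+S$ with $S\ge0$, and use the constants

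$$\omega_S=\max_i\frac{(S^T\mathbf m)_i}{m_i},\qquad \gamma_n=\frac{(1+\varepsilon)^{n-1}}{(1-\varepsilon)^n}. \tag{1.4}$$

Assuming

$$4\gamma_n^2\omega_S^2(\varepsilon+\varepsilon^2)<1 \tag{1.5}$$

and a spectral radius condition equivalent to $2\alpha(1+\varepsilon)<1$, they show that (1.3) has a solution $\tilde{\mathbf m}$ with

$$|\tilde{\mathbf m}-\mathbf m|\le 2\omega_S\gamma_n\varepsilon\,\mathbf m. \tag{1.6}$$

Their proof, the only one we know of, inverts the Jacobian of the *perturbed* equation. It therefore needs a perturbation theorem for $S$, which they obtain from the all-minors matrix tree theorem. Brouwer's theorem then produces $\tilde{\mathbf m}$.

We keep their observation that a term $\mathbf z\mathbf 1^T$ vanishes on zero-sum vectors, but we use only the *unperturbed* Jacobian, so that no perturbation theorem for $S$ is required. This choice creates an extra error term. We absorb it by showing that, because the error vector sums to zero, the quadratic term contributes less than the obvious estimate suggests.

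The result is (1.6) for every splitting with $S\geq 0$. For $n\ge2$ it holds with $\gamma_2$ in place of $\gamma_n$. The condition $2\alpha(1+\varepsilon)<1$ is not needed, and $\tilde{\mathbf m}$ is identified as the minimal solution of (1.3).

Section 2 fixes the notation and recalls a basic fact about $\mathbf m$. Section 3 isolates the one property of $\omega_S$ that we use. Section 4 contains the residual estimate and the perturbation bound; the proof of (1.6) is complete at Corollary 4.3. Section 5 adds two complements: the best constant of this kind, which stays finite at $\alpha=1/2$, and a corrected form of the companion bound [11, Theorem 4.3]. Section 6 concludes.

## 2. Preliminary results

### 2.1. Notation

Inequalities and absolute values act entrywise, and $\mathbf 1$ is the vector of all ones. We write $(\mathscr B\mathbf x\mathbf y)_i=\sum_{j,k}b_{ijk}x_jy_k$ and

$$H=\{\mathbf w\in\mathbb R^n:\mathbf 1^T\mathbf w=0\}.$$

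Except in Section 5.2, the coefficients have the form (1.2), so that

$$\mathbf 1^T\mathscr B\mathbf x\mathbf y=\alpha(\mathbf 1^T\mathbf x)(\mathbf 1^T\mathbf y). \tag{2.1}$$

For $\mathbf y>\mathbf 0$, set $d(\mathbf x,\mathbf y)=\max_i|x_i-y_i|/y_i$. We call (1.3) a *zero-sum perturbation of size* $\varepsilon\in(0,1)$ if

$$|\tilde{\mathbf a}-\mathbf a|\le\varepsilon\mathbf a,\qquad|\tilde{\mathscr B}-\mathscr B|\le\varepsilon\mathscr B, \tag{2.2}$$

and moreover $\sum_i\tilde a_i=1-\alpha$ and $\sum_i\tilde b_{ijk}=\alpha$ for all $j,k$.

### 2.2. The minimal solution

The following lemma is standard; see [5, 10, 13]. We include its proof.

**Lemma 2.1.** *For $\alpha\le1/2$, problem (1.1)–(1.2) has exactly one stochastic solution $\mathbf m$. It is the minimal nonnegative solution, and it depends continuously on $(\alpha,\mathbf v,\mathscr P)$.*

*Proof.* By induction, the iterates

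$$\mathbf x_0=\mathbf 0,\qquad \mathbf x_{\ell+1}=\mathbf a+\mathscr B\mathbf x_\ell^2 \tag{2.3}$$

increase, have sum at most $1$, and lie below every nonnegative solution. Hence they converge to a minimal solution $\mathbf m$. Its sum $s\le1$ satisfies $s=1-\alpha+\alpha s^2$, whose roots are $1$ and $(1-\alpha)/\alpha\ge1$. Thus $s=1$. A stochastic solution dominates $\mathbf m$ and has the same sum, so it equals $\mathbf m$. Continuity follows from this uniqueness, because the stochastic vectors form a compact set. ∎

As in [11], we assume throughout that $\mathbf m>\mathbf 0$. Define the matrices $A\ge0$ and $R_{\mathbf m}$ by

$$A\mathbf w=\mathscr B\mathbf m\mathbf w+\mathscr B\mathbf w\mathbf m,\qquad R_{\mathbf m}=I-A.$$

Equations (1.1) and (2.1) give, respectively,

$$A\mathbf m=2\mathscr B\mathbf m^2\le2\mathbf m,\qquad R_{\mathbf m}H\subseteq H. \tag{2.4}$$

## 3. A one-sided bound on zero-sum vectors

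**Definition 3.1.** A number $\omega\ge0$ is *admissible* if

$$\mathbf w\in H,\quad R_{\mathbf m}\mathbf w\le\mathbf m\qquad\Longrightarrow\qquad\mathbf w\le\omega\mathbf m. \tag{3.1}$$

**Lemma 3.2.** *If $\alpha<1/2$ and $R_{\mathbf m}^{-T}=\mathbf 1\mathbf z^T+S$ is any splitting with $S\ge0$, then $\omega_S$ is admissible.*

*Proof.* For $\mathbf w$ as in (3.1) we have $\mathbf 1^TR_{\mathbf m}\mathbf w=0$, so $\mathbf w=S^TR_{\mathbf m}\mathbf w\le S^T\mathbf m\le\omega_S\mathbf m$. ∎

Such a splitting always exists: take $z_i$ to be the smallest entry in row $i$ of $R_{\mathbf m}^{-1}$. The particular splitting chosen in [11] is recalled in Remark 5.2, but its construction plays no role in the argument.

## 4. Componentwise perturbation analysis

### 4.1. A residual estimate

**Lemma 4.1.** *Let $\alpha\le1/2$, $\mathbf m>\mathbf 0$ and $\eta>0$, and let $\omega$ be admissible. If a stochastic vector $\mathbf x$ satisfies*

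$$|\mathbf x-\mathbf a-\mathscr B\mathbf x^2|\le\eta\mathbf x\qquad\text{and}\qquad d(\mathbf x,\mathbf m)\le\sqrt\eta,$$

*then $d(\mathbf x,\mathbf m)\le2\omega\eta(1+2\eta)$.*

*Proof.* Put $\mathbf h=\mathbf x-\mathbf m\in H$, $\delta=d(\mathbf x,\mathbf m)$ and $\nu=\|\mathbf h\|_1$. Then $|\mathbf h|\le\delta\mathbf m$ and $\nu\le\delta$, and we may assume $\delta>0$. Expanding the residual $\mathbf r=\mathbf x-\mathbf a-\mathscr B\mathbf x^2$ around $\mathbf m$ gives

$$R_{\mathbf m}\mathbf h=\mathbf r+\mathscr B\mathbf h^2. \tag{4.1}$$

We first improve the bound on $\nu$. For both choices of sign,

$$\mathbf 0\le\mathscr B(\delta\mathbf m\pm\mathbf h)^2=\delta^2\mathscr B\mathbf m^2\pm\delta A\mathbf h+\mathscr B\mathbf h^2.$$

Thus $\delta|A\mathbf h|\le\delta^2\mathscr B\mathbf m^2+\mathscr B\mathbf h^2$. Summing the entries with (2.1), we get $\|A\mathbf h\|_1\le\alpha\delta\le\delta/2$. Also $\|\mathbf r\|_1\le\eta$ and $\|\mathscr B\mathbf h^2\|_1\le\delta^2\le\eta$. Since $\mathbf h=A\mathbf h+\mathbf r+\mathscr B\mathbf h^2$,

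$$\nu\le\delta/2+2\eta. \tag{4.2}$$

Now consider the vector $\mathbf u=|\mathbf h|-\nu\mathbf m\in H$. By (2.4),

$$R_{\mathbf m}\mathbf u=|\mathbf h|+\nu(A\mathbf m-\mathbf m)-A|\mathbf h|\le(\delta+\nu)\mathbf m-A|\mathbf h|.$$

In (4.1) we have $|\mathbf r|\le\eta(1+\delta)\mathbf m$ and $|\mathscr B\mathbf h^2|\le\mathscr B|\mathbf h|^2\le\frac\delta2A|\mathbf h|$. Hence the terms in $A|\mathbf h|$ cancel in the following combination:

$$R_{\mathbf m}\Big(\pm\mathbf h+\frac\delta2\mathbf u\Big)\le\theta\mathbf m,\qquad\theta=\eta(1+\delta)+\frac\delta2(\delta+\nu).$$

Dividing by $\theta$ and applying (3.1) for each sign, we obtain $|\mathbf h|+\frac\delta2\mathbf u\le\omega\theta\mathbf m$. At an index $i$ with $|h_i|=\delta m_i$ we have $u_i=(\delta-\nu)m_i\ge0$, and so $\delta\le\omega\theta$.

Finally, by (4.2) and the inequality $2\eta\delta\le4\eta^2+\delta^2/4$,

$$\theta\le\eta+2\eta\delta+\tfrac34\delta^2\le\eta+4\eta^2+\delta^2\le2\eta(1+2\eta).\qquad∎$$

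### 4.2. The bound for zero-sum perturbations

**Theorem 4.2.** *Let $\alpha\le1/2$ and $\mathbf m>\mathbf 0$, and let $\omega$ be admissible. Suppose that (1.3) is a zero-sum perturbation of size $\varepsilon$, with*

$$4\gamma_2^2\omega^2\varepsilon<1,\qquad\text{where }\gamma_2=\frac{1+\varepsilon}{(1-\varepsilon)^2}.$$

*Then its minimal solution $\tilde{\mathbf m}$ satisfies $d(\tilde{\mathbf m},\mathbf m)\le2\omega\gamma_2\varepsilon$.*

*Proof.* Set $\eta=\varepsilon/(1-\varepsilon)$, so that

$$2\omega\eta(1+2\eta)=2\omega\gamma_2\varepsilon<\sqrt\varepsilon<\sqrt\eta. \tag{4.3}$$

For $t\in[0,1]$, the coefficients $\mathbf a_t=\mathbf a+t(\tilde{\mathbf a}-\mathbf a)$ and $\mathscr B_t=\mathscr B+t(\tilde{\mathscr B}-\mathscr B)$ have the form (1.2), with the same $\alpha$. Let $\mathbf m_t$ be the corresponding stochastic solution. By (2.2) we have $\mathbf a_t\ge(1-\varepsilon)\mathbf a$ and $\mathscr B_t\ge(1-\varepsilon)\mathscr B$, and therefore

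$$|\mathbf m_t-\mathbf a-\mathscr B\mathbf m_t^2|=|(\mathbf a_t-\mathbf a)+(\mathscr B_t-\mathscr B)\mathbf m_t^2|\le\varepsilon(\mathbf a+\mathscr B\mathbf m_t^2)\le\eta\,\mathbf m_t.$$

The function $t\mapsto d(\mathbf m_t,\mathbf m)$ is continuous by Lemma 2.1 and vanishes at $t=0$. By Lemma 4.1 and (4.3), it never takes the value $\sqrt\eta$. Hence it stays below $\sqrt\eta$, and Lemma 4.1 at $t=1$ gives the claim. ∎

**Corollary 4.3** ([11, Theorem 4.4])**.** *Let $\alpha<1/2$ and $\mathbf m>\mathbf 0$, and let $R_{\mathbf m}^{-T}=\mathbf 1\mathbf z^T+S$ with $S\ge0$. For every zero-sum perturbation whose size $\varepsilon$ satisfies (1.5), the minimal solution of (1.3) satisfies*

$$d(\tilde{\mathbf m},\mathbf m)\le2\omega_S\gamma_n\varepsilon.$$

*Proof.* For $n=1$ we have $\tilde m=m=1$. For $n\ge2$ we have $\gamma_2\le\gamma_n$, so Theorem 4.2 applies with the constant $\omega=\omega_S$ of Lemma 3.2. ∎

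**Remark 4.4.** Applying (3.1) directly to (4.1) gives $\delta\le\omega(\eta+\eta\delta+\delta^2)$. When $\delta$ is near $\sqrt\eta$, the middle term has order $\varepsilon^{3/2}$, which the factor $\gamma_n=1+O(n\varepsilon)$ cannot absorb for small $\varepsilon$. The vector $\mathbf u$ lowers the coefficient of $\delta^2$ to $3/4$, and this recovers the whole range (1.5).

**Remark 4.5.** Theorem 4.2 also holds for the *minimal* solution when $\alpha>1/2$. Indeed, the substitution $\mathbf x=\frac{1-\alpha}{\alpha}\mathbf y$ turns the equation into $\mathbf y=\alpha\mathbf v+(1-\alpha)\mathscr P\mathbf y^2$. It preserves $R_{\mathbf m}$, the admissible constants, and all relative errors. We make no claim about the non-minimal stochastic solutions in that regime.

## 5. Further results

### 5.1. The smallest admissible constant

The bound is useful near $\alpha=1/2$ because $\omega$ need not diverge there. This too can be seen directly, and without an irreducibility assumption. Let $\mathbf e_j$ denote the $j$th coordinate vector.

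**Proposition 5.1.** *Let $\alpha\le1/2$ and $\mathbf m>\mathbf 0$. For each $j$ there is a unique $\mathbf w^{(j)}\in H$ with $R_{\mathbf m}\mathbf w^{(j)}=\mathbf m-\mathbf e_j$, and the smallest admissible constant is*

$$\omega_*=\max_{i,j}\,w^{(j)}_i/m_i.$$

*For fixed $\mathbf v$ and $\mathscr P$, it is a continuous function of $\alpha\in(0,1/2]$. In particular, it has a finite limit as $\alpha\to1/2$.*

*Proof.* A nonzero $\mathbf w\in H$ has entries of both signs. Since $\mathbf m>\mathbf 0$, it follows that

$$\|A\mathbf w\|_1\le\alpha\sum_{j,k}|m_jw_k+w_jm_k|<2\alpha\|\mathbf w\|_1\le\|\mathbf w\|_1.$$

Thus $R_{\mathbf m}$ is injective on $H$, and by (2.4) it maps $H$ onto itself.

Every admissible constant is at least $\omega_*$, because $R_{\mathbf m}\mathbf w^{(j)}\le\mathbf m$. Conversely, let $\mathbf w$ be as in (3.1). Then $\mathbf q=\mathbf m-R_{\mathbf m}\mathbf w$ is stochastic, and $R_{\mathbf m}\mathbf w=\sum_jq_j(\mathbf m-\mathbf e_j)$. Hence $\mathbf w=\sum_jq_j\mathbf w^{(j)}\le\omega_*\mathbf m$. Taking $\mathbf w=\mathbf 0$ shows also that $\omega_*\ge0$.

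By (2.3), the zero pattern of $\mathbf m$ does not depend on $\alpha$. Continuity now follows from Lemma 2.1 and the continuity of inversion on $H$. ∎

**Remark 5.2.** For comparison, we recall how the splitting in [11] is defined. Consider the directed graph on $\{0,\dots,n\}$ in which $i\to j$ has weight $A_{ji}$ and $i\to0$ has weight $1-2\alpha>0$, for distinct $i,j\ge1$. The weight of a forest is the product of its edge weights.

By the all-minors matrix tree theorem [2], $\det R_{\mathbf m}>0$, and $(\det R_{\mathbf m})(R_{\mathbf m}^{-T})_{kl}$ is the total weight of the spanning forests made of two trees, directed towards $0$ and $l$, with $k$ in the second tree. The forests in which $0$ is isolated occur for every $k$, and their contribution defines $z_l$. The remaining, nonnegative, terms define $S_{kl}$. So this splitting has the form required in Corollary 4.3 by construction, and $\omega_*\le\omega_S$.

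The splitting by row minima in Section 3 attains $\omega_*$. Shifting a generalized inverse by a rank-one term in this way is a familiar device for Markov chains; see the survey [3].

**Example 2.** Let $n\ge2$ and $v_i=p_{ijk}=1/n$. Then $\mathbf m=\mathbf v$ and $R_{\mathbf m}$ is the identity on $H$, so $\omega_*=1$. In Remark 5.2 we have $\det R_{\mathbf m}=1-2\alpha$, and $z_l$ collects $n^{n-2}$ trees of weight $(2\alpha/n)^{n-1}$ each. Since $R_{\mathbf m}^{-1}\mathbf m=\mathbf m/(1-2\alpha)$, the constant of [11] is

$$\omega_S=\frac{1-(2\alpha)^{n-1}}{1-2\alpha},$$

which tends to $n-1$ as $\alpha\to1/2$.

### 5.2. Perturbations without the zero-sum constraint

Now let $\mathbf a,\mathscr B\ge0$ be arbitrary. Suppose that (1.1) has a minimal solution $\mathbf m>\mathbf 0$ and that the spectral radius $\rho(A)$ is less than $1$. Put

$$\kappa=\max_i\,(R_{\mathbf m}^{-1}\mathbf a)_i/m_i.$$

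The companion result [11, Theorem 4.3] assumes (2.2), $(1+\varepsilon)\rho(A)<1$ and

$$4\gamma_n^2(2\kappa-1)(\kappa-1)(\varepsilon+\varepsilon^2)<1. \tag{5.1}$$

It asserts that (1.3) has a solution with $d(\tilde{\mathbf m},\mathbf m)\le2(2\kappa-1)\gamma_n\varepsilon$.

Condition (5.1) is slightly too weak. Take $n=1$, $a=3/5$, $b=2/5$ and $\varepsilon=1/48$. Then $m=1$, $\rho(A)=4/5$, $\kappa=3$, and the left side of (5.1) is $1960/2209$. Multiplying both coefficients by $1+\varepsilon$ gives $4\tilde a\tilde b=2401/2400>1$, so (1.3) has no real solution.

It is enough to replace $2\kappa-1$ by $2\kappa$ in (5.1). The factor $\gamma_n$ can then be dropped.

**Proposition 5.3.** *Suppose that $\mathbf m>\mathbf 0$, $\rho(A)<1$, and (2.2) holds with $0<\varepsilon<1$ and $8\kappa(\kappa-1)(\varepsilon+\varepsilon^2)\le1$. Then (1.3) has a minimal nonnegative solution $\tilde{\mathbf m}$, and $d(\tilde{\mathbf m},\mathbf m)\le2(2\kappa-1)\varepsilon$.*

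*Proof.* Write $f(\mathbf x)=\mathbf a+\mathscr B\mathbf x^2$. We have $R_{\mathbf m}^{-1}=\sum_{\ell\ge0} A^\ell\ge0$ and $R_{\mathbf m}\mathbf m=\mathbf a-\mathscr B\mathbf m^2$. Hence

$$\mathbf 0\le R_{\mathbf m}^{-1}\mathscr B\mathbf m^2\le(\kappa-1)\mathbf m,\qquad R_{\mathbf m}^{-1}\mathbf m\le(2\kappa-1)\mathbf m.$$

Set $\delta=2(2\kappa-1)\varepsilon$, $c=\varepsilon(1+\delta)^2+\delta^2$ and $\mathbf g=R_{\mathbf m}^{-1}(\varepsilon\mathbf a+c\,\mathscr B\mathbf m^2)$. Then $\mathbf 0\le\mathbf g\le\delta\mathbf m$, because

$$\varepsilon\kappa+c(\kappa-1)=\frac\delta2+(\kappa-1)\delta\big(2\varepsilon+(1+\varepsilon)\delta\big)\le\frac\delta2+4\kappa(\kappa-1)(\varepsilon+\varepsilon^2)\delta\le\delta.$$

It follows that

$$(1+\varepsilon)f(\mathbf m+\mathbf g)\le\mathbf m+A\mathbf g+\varepsilon\mathbf a+c\,\mathscr B\mathbf m^2=\mathbf m+\mathbf g.$$

So the iteration (2.3) for the perturbed equation stays below $\mathbf m+\mathbf g$, and it converges to a minimal solution $\tilde{\mathbf m}\le(1+\delta)\mathbf m$.

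For the lower bound, let $\mathbf m-\mathbf h$ be the minimal solution of $\mathbf x=(1-\varepsilon)f(\mathbf x)$. Comparing iterates shows that it exists and lies below both $\mathbf m$ and $\tilde{\mathbf m}$. Then $R_{\mathbf m}\mathbf h=\varepsilon f(\mathbf m-\mathbf h)-\mathscr B\mathbf h^2\le\varepsilon\mathbf m$, so $\mathbf h\le\frac\delta2\mathbf m$. ∎

## 6. Conclusions

For $\alpha\le1/2$ and $\mathbf m>\mathbf 0$, the componentwise stability of multilinear PageRank under small zero-sum perturbations follows from the single property (3.1) of the unperturbed Jacobian. The proof never compares the inverses of two different matrices, which is why the exponent $n$ disappears from the bound.

We have not tried to optimize the smallness condition in Theorem 4.2. We do not know whether the quadratic dependence on $\omega$ in that condition is necessary.

## References

[1] A. S. Alfa, J. Xue, and Q. Ye, *Entrywise perturbation theory for diagonally dominant M-matrices with applications*, Numer. Math., 90 (2002), pp. 401–414.

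[2] S. Chaiken, *A combinatorial proof of the all minors matrix tree theorem*, SIAM J. Alg. Disc. Meth., 3 (1982), pp. 319–329.

[3] G. E. Cho and C. D. Meyer, *Comparison of perturbation bounds for the stationary distribution of a Markov chain*, Linear Algebra Appl., 335 (2001), pp. 137–150.

[4] D. Fasino and F. Tudisco, *Ergodicity coefficients for higher-order stochastic processes*, arXiv:1907.04841, 2019. (Estimates of $\|\mathscr P\mathbf x\mathbf y+\mathscr P\mathbf y\mathbf x\|_1$ for zero-sum $\mathbf y$, the quantity bounded in Lemma 4.1 and Proposition 5.1, are central there.)

[5] D. F. Gleich, L.-H. Lim, and Y. Yu, *Multilinear PageRank*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1507–1541.

[6] P.-C. Guo, Y.-F. Cai, J. Qian, and S.-F. Xu, *Perturbation analysis of the extinction probability of a Markovian binary tree*, arXiv:1406.7462, 2014.

[7] B. Iannazzo, M. Najafi Kalyani, and F. Poloni, *The mmatrix toolbox: componentwise accurate algorithms for M-matrices with triplet representation*, arXiv:2607.05437, 2026.

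[8] G. P. McCormick, *Computability of global solutions to factorable nonconvex programs: Part I*, Math. Programming, 10 (1976), pp. 147–175. (The expansion of $\mathscr B(\delta\mathbf m\pm\mathbf h)^2\ge\mathbf 0$ in Lemma 4.1 is an instance of McCormick's inequalities.)

[9] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970. (A source for the classical continuation and monotone comparison techniques used in Theorem 4.2 and Proposition 5.3.)

[10] B. Meini and F. Poloni, *Perron-based algorithms for the multilinear PageRank*, Numer. Linear Algebra Appl., 25 (2018), e2177.

[11] M. Najafi Kalyani and F. Poloni, *Accuracy and componentwise accuracy in multilinear PageRank*, arXiv:2506.18356, 2025. (Theorem numbers refer to the arXiv preprint.)

[12] C. A. O'Cinneide, *Entrywise perturbation theory and error analysis for Markov chains*, Numer. Math., 65 (1993), pp. 109–120.

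[13] F. Poloni, *Quadratic vector equations*, Linear Algebra Appl., 438 (2013), pp. 1627–1644.

[14] J. Xue, S. Xu, and R.-C. Li, *Accurate solutions of M-matrix algebraic Riccati equations*, Numer. Math., 120 (2012), pp. 671–700.
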